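# The Limits of Gaussian SQ Lower Bounds for Learning Halfspaces with Massart Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Nasser and Tiegel showed that statistical query (SQ) algorithms need a quasi-polynomial amount of work to beat error $\eta$ for $\eta$-Massart halfspaces in $\mathbb R^M$, even if the optimal error OPT is $2^{-\log^c M}$ with $c<1$. Their instances are monomial lifts of distributions that look Gaussian. We determine how far lower bounds of this kind can go. They can be superpolynomial for every $\mathrm{OPT}/\eta=M^{-o(1)}$, but for no $\mathrm{OPT}/\eta=M^{-\Omega(1)}$. They never exceed $M^{\tilde O(\log M)}$, which is attained for constant OPT. Both limits hold for all Gaussian lifts, with no assumption on the noise or on the number of hidden directions.

The limits follow from two dimension-free constructions of polynomial minorants. One of them implies that matching $\tilde O(d^2/\varepsilon^2)$ Gaussian moments $\varepsilon$-fools degree-$d$ polynomial threshold functions, which is optimal up to logarithmic factors.

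## 1 Introduction

A distribution over $(x,y)\in\mathbb R^M\times\{\pm1\}$ is an *$\eta$-Massart halfspace* if $y$ is obtained by flipping the value of a fixed halfspace with some probability $\eta(x)\le\eta\le 1/2$. The learner wants a hypothesis $h$ with small error $\mathbb P[h(x)\ne y]$. The best possible error is $\mathrm{OPT}=\mathbb E\,\eta(x)$, while polynomial-time algorithms guarantee only $\eta+\varepsilon$ [DGT19, CKMY20].

**Known lower bounds.** An SQ algorithm submits functions of $(x,y)$ with values in $[-1,1]$ and receives their expectations up to an additive accuracy. Diakonikolas and Kane [DK20] proved that efficient SQ algorithms cannot beat error $\Omega(\eta)$. Nasser and Tiegel [NT22] sharpened this to $\eta$. Their instances have $\mathrm{OPT}\le\zeta\eta$, and their lower bound is
$$M^{\Omega(\ell/(\log\log M)^3)},\qquad\text{where } \ell:=\frac{\log M}{\log(1/\zeta)}.$$
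Hardness of error $\Omega(\eta)$ also follows from Learning with Errors [DKMR22].

It is observed in [NT22] that the problem becomes easy at $\mathrm{OPT}=O(\log M/M)$. This leaves two questions. Can OPT be polynomially small? And can the lower bound be larger than quasi-polynomial when OPT is well below $\eta$?

**Gaussian lifts.** A degree-$d$ polynomial threshold function (PTF) on $\mathbb R^m$ is a halfspace in the $\binom{m+d}{d}$ monomials of degree at most $d$. The SQ bounds of [DK20, NT22] combine this embedding with indistinguishability from a Gaussian. The following definition keeps only these two features.

**Definition 1.1.** Let $D_0$ be the law of $(x,y)$, where $x\sim N(0,I_m)$ and, independently, $y=-1$ with probability $\eta$. A *Gaussian lift* with parameters $(M,\zeta)$ consists of integers $m,d\ge1$ with $\binom{m+d}{d}\le M$ and a family of distributions on $\mathbb R^m\times\{\pm1\}$. Under each member, some degree-$d$ PTF must have error at most $\zeta\eta$. An algorithm *distinguishes* the lift if it tells $D_0$ apart from every member.

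Every hypothesis has error at least $\eta$ under $D_0$. A lift that is hard to distinguish is therefore hard to learn to error below $\eta$.

### 1.1 Results

Theorems 4.1 and 5.1 are the detailed versions of our main result.

**Theorem 1.2 (Informal version).** *Fix $\eta\in(0,1/2]$ and let $1/M\le\zeta\le1/16$.*

1. *Every Gaussian lift can be distinguished with $Q$ queries of accuracy $1/Q$, where*
$$Q=M^{O\left(\min\{\ell^9,\ \log M\,(\log\log M)^6\}\right)}.$$
2. *If $\ell$ exceeds an absolute constant, some Gaussian lift of $\eta$-Massart distributions requires $Q=M^{\Omega(\ell/\log^2\ell)}$. The same bound holds for learning it to error below $\eta-1/Q$.*

We comment on what this does and does not say.

- Gaussian lifts give superpolynomial lower bounds *if and only if* $\zeta=M^{-o(1)}$. The bound of [NT22] needs $\log(1/\zeta)=o(\log M/(\log\log M)^3)$.
- For constant $\zeta$, the exponent of [NT22] is optimal among Gaussian lifts up to a power of $\log\log M$.
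- The first part does not use the Massart condition, so it limits agnostic lower bounds as well.
- The first part is not a learning algorithm for arbitrary marginals. It leaves open whether a non-Gaussian null distribution, such as the Boolean one in [Dan16], can do better. For intermediate $\zeta$, we also do not close the gap between $\ell$ and $\ell^9$.

One ingredient is of independent interest.

**Theorem 1.3.** *Let $\varepsilon\in(0,1/2]$ and $d\ge1$. Suppose that a random vector $X\in\mathbb R^m$ has the same moments as $g\sim N(0,I_m)$ up to degree $k=C(d/\varepsilon)^2\log^6(d/\varepsilon)$, where $C$ is an absolute constant. Then every polynomial $p$ of degree at most $d$ satisfies*
$$|\mathbb P[p(X)>0]-\mathbb P[p(g)>0]|\le\varepsilon.$$

Degree $\Omega(d^2/\varepsilon^2)$ is necessary already for $m=1$, as Gauss–Hermite quadrature shows.

## 2 Techniques

Call a polynomial $G$ a *minorant* of a set $S$ if $G\le\mathbf 1_S$ everywhere. Suppose that $\{p>0\}$ has a minorant of degree $k$ with Gaussian mean $\beta$. If the negative examples match $k$ Gaussian moments, then a $\beta$-fraction of them satisfy $p>0$ and are misclassified. So it suffices to construct minorants.

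The obstacle is that $|p|$ ranges over $e^{\Omega(d)}$ in scale. An approximation error that is harmless where $p$ is small can be ruinous where $p$ is large. We deal with this in two ways.

**Constant error.** At most points, $p$ changes by only a small factor within Euclidean distance $1/\tilde O(d)$. We split these points into level sets of $p$ and filter their indicators down to low degree. The filter is an average of wave propagators. Waves travel at unit speed in every dimension, so each filtered indicator stays close to its level set. It is then an approximate eigenvector of multiplication by $p$, and this certifies the sign of $p$.

**Polynomially small error.** Here $d=O(\log M)$ and we can only afford degree $O(d)$. In return, a minorant of mean $e^{-\theta d}$ suffices, for a small constant $\theta$. Typical points are no longer useful, so we work with points that are typical for the weight $|p|^\theta$. Holomorphic hypercontractivity shows that the local mean of $p$ at such points controls its local second moment. This yields a polynomial $U$ for which the mean of $pU^2$ is not much smaller than its $L^2$ norm.

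### 2.1 Comparison with previous work

Kane [Kan11b] proved that $O_d(\varepsilon^{-2^{O(d)}})$-wise independence fools Gaussian PTFs, and [STW24] extended this to approximate moment matching. All dimension-free bounds for this problem that we know of are at least exponential in $d$. The generators of [OST20, KM22] depend polynomially on $d$, but they add up many independent moment-matching vectors. They do not apply to a single such vector, which is what an SQ-hard instance provides.

Several of our steps have earlier sources.

- Restricting to random circles is Kane's idea [Kan11a].
- Lemma 4.5 is a variant, with better parameters, of the derivative bound of Kelley and Meka [KM22]. Lemma 4.6 is related to the local hyperconcentration of [OST20].
- Squaring an approximation to make it one-sided goes back to [Baz09, Bra10].
- Localizing functions of an operator by the wave equation is due to [CGT82]. Our filter is an Ingham product [Ing34].
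- The conformal map in Appendix B follows [MN14, EI20].

The distributions in Section 5 are a slight modification of those in [NT22]. The gain there comes from bounding correlations directly, without passing through monomial moments.

## 3 Preliminaries

We write $\gamma=N(0,I_m)$. Expectations of functions on $\mathbb R^m$ and the norms $\|f\|_q=(\mathbb E|f|^q)^{1/q}$, $q>0$, refer to $\gamma$. For vectors and tensors, $|\cdot|$ is the Euclidean (Frobenius) norm. Logarithms are natural, and implicit constants are absolute.

Let $\Pi_j$ be the projection onto the Hermite polynomials of degree $j$. Put $L=\sum_j j\Pi_j=-\Delta+x\cdot\nabla$ and $T_s=e^{-sL}$. The operators $T_s$ are self-adjoint, and
$$T_sf(z)=\mathbb E_g f\big(e^{-s}z+\sqrt{1-e^{-2s}}\,g\big).$$
We denote by $\xi$ a standard complex Gaussian vector, with $\mathbb E|\xi_i|^2=1$. We use four known results.

**Fact 3.1** ([CW01]). *There is a constant $C_0\ge e$ such that every nonzero $p$ of degree at most $d$ satisfies $\gamma(|p|\le t\|p\|_2)\le C_0d\,t^{1/d}$. Moreover, $\|p\|_6\le(C_0/\theta)^d\|p\|_\theta$ for $1/d\le\theta\le1$.*

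**Fact 3.2** (Finite propagation speed [CGT82, Sik04]). *If $w\in L^2(\gamma)$ vanishes outside $A$, then $\cos(t\sqrt L)\,w$ vanishes almost everywhere on $\{x:\operatorname{dist}(x,A)>|t|\}$.*

**Fact 3.3** ([Jan83]). *For a holomorphic polynomial $F$ on $\mathbb C^m$ and $0<\theta\le2$,*
$$\big(\mathbb E|F(\sqrt{\theta/2}\,\xi)|^2\big)^{1/2}\le\big(\mathbb E|F(\xi)|^\theta\big)^{1/\theta}.$$

**Fact 3.4** ([Wei79, Epp89]). *If $\omega\in\mathbb C$ satisfies $2|1-\omega^2|\le3(1-|\omega|^2)$, then $\sum_j\omega^j\Pi_j$ is a contraction on $L^6(\gamma)$.*

## 4 Limits of Gaussian Lifts

This section proves the first part of Theorem 1.2 in the following form.

**Theorem 4.1.** *Let $M$ be sufficiently large and $\eta\in(0,1/2]$. Every Gaussian lift with parameters $(M,\zeta)$ is distinguished by $Q$ non-adaptive queries of accuracy $\eta/Q$, where*

- *(a) $Q=M^{O(\varepsilon^{-2}\log M\cdot\log^6(\log M/\varepsilon))}$, if $\zeta\le1-\varepsilon$ and $\varepsilon\in(0,1/2]$;*
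- *(b) $Q=M^{O(\ell^9)}$, if $1/M\le\zeta\le1/16$.*

It rests on two propositions, proved in Sections 4.1 and 4.2. In both, $p$ is a nonzero real polynomial of degree at most $d$ in any number of variables.

**Proposition 4.2.** *For $\varepsilon\in(0,1/2]$, the set $\{p>0\}$ has a minorant $G$ of degree $O((d/\varepsilon)^2\log^6(d/\varepsilon))$ with $\mathbb EG\ge\gamma(p>0)-\varepsilon$.*

**Proposition 4.3.** *For $\zeta\in(0,1/4]$, there is a sign $\sigma$ such that $\{\sigma p>0\}$ has a minorant $G$ of degree $O\big(d\,(2+d/\log(1/\zeta))^9\big)$ with $\mathbb EG\ge\zeta$.*

Applying Proposition 4.2 to $p$ and to $-p$ gives Theorem 1.3. The next lemma turns minorants into bounded queries.

**Lemma 4.4.** *Let $N=\binom{m+k}{k}$ and $\beta\in(0,1)$. There is a test, using $2N$ non-adaptive queries of accuracy $\eta\beta^2/(6N^2)$, that always accepts $D_0$ and has the following property. If it accepts $D$, and $G$ is a minorant of a set $S$ with $\deg G\le k$, then*
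$$\mathbb P_D[x\in S,\ y=b]\ge\eta\,(\mathbb EG-2\beta)\qquad\text{for }b=\pm1.$$

*Proof.* Take an Auerbach basis $f_1,\dots,f_N$ of the polynomials of degree at most $k$ under $\|\cdot\|_1$. Thus $\|f_i\|_1=1$, and the coefficients of any $G$ are at most $\|G\|_1$ in absolute value. By Markov's inequality, $B=\{\sum_i|f_i|\le N/\beta\}$ has measure at least $1-\beta$. Query the functions $\mathbf 1[y=b]\,\mathbf 1_Bf_i\,\beta/N$. Accept if every answer is within the accuracy of its value under $D_0$.

We may assume $\mathbb EG\ge2\beta$. Since $G\le1$, we have $\|G\|_1\le3$ and $\mathbb E[G\mathbf 1_B]\ge\mathbb EG-\beta$. If $D$ is accepted, the expectations of $\mathbf 1[y=b]\,G\mathbf 1_B$ under $D$ and $D_0$ differ by at most
$$3N\cdot\frac N\beta\cdot\frac{2\eta\beta^2}{6N^2}=\eta\beta.$$
The expectation under $D_0$ is at least $\eta(\mathbb EG-\beta)$. The one under $D$ is at most $\mathbb P_D[x\in S,\ y=b]$. ∎

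*Proof of Theorem 4.1.* Suppose the test accepts $D$, and consider the PTF of a polynomial $p$, which we may take to be nonzero. It errs on the disjoint events $\{\sigma p>0,\ y=-\sigma\}$, $\sigma=\pm1$.

For (a), apply Proposition 4.2 to $\pm p$ with error $\varepsilon/8$, and take $\beta=\varepsilon/8$. The error of the PTF is at least $\eta(1-3\varepsilon/4)>\zeta\eta$. For (b), apply Proposition 4.3 with $4\zeta$ in place of $\zeta$, and take $\beta=\zeta$. The error is at least $2\zeta\eta$. In both cases $D$ is not a member of the lift.

It remains to bound $N$. Write the degree bound as $k=d\rho(d)$. In both cases $\rho\ge2$ is increasing and $\rho(td)=O(t^9)\rho(d)$ for $t\ge1$. Also $M\ge2^{\min(m,d)}$.

If $d\le m$, then $N\le M^{\lceil\rho(d)\rceil}$, because each monomial of degree at most $k$ is a product of $\lceil\rho(d)\rceil$ monomials of degree at most $d$. If $m<d$, then $M\ge(1+d/m)^m$, and
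$$\log N\le m\log\big(e(1+k/m)\big)=O\big(m\log(1+d/m)+m\log\rho(m)\big).$$
Either way $N\le M^{O(\rho(\log_2M))}$, which gives the stated values of $Q$. ∎

### 4.1 Minorants with Nearly Full Mean

We first show that $p$ varies slowly around most points. Put $E_d(u)=\sum_{j=1}^du^j/j!$.

**Lemma 4.5.** *There is $\lambda=O(d\log(2d)/\varepsilon)$ such that all $z$ outside a set of measure $\varepsilon/4$ satisfy*
$$|p(x)-p(z)|\le|p(z)|\,E_d(\lambda|x-z|)\qquad\text{for all }x\in\mathbb R^m.\tag{4.1}$$

*Proof.* For $1\le j\le\deg p$, let $r_j=|\nabla^jp|/|\nabla^{j-1}p|$. Lemma A.1 gives $\gamma(r_j>u)=O(d/u)$. Integrating this tail bound gives $\mathbb E\log_+(er_j/\lambda)=O(d/\lambda)$. By Markov's inequality, for a suitable $\lambda$ as in the statement,
$$\sum_j\frac1j\log_+\frac{er_j(z)}{\lambda}\le1$$
outside a set of measure $\varepsilon/4$. At such a point, $\sum_{i\le j}\log(er_i/\lambda)\le j$ for every $j$. This says that $|\nabla^jp(z)|\le\lambda^j|p(z)|$. Now expand $p$ in its Taylor series at $z$. ∎

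*Proof of Proposition 4.2.* Normalize $\|p\|_2=1$. By Fact 3.1 and Markov's inequality,
$$\big(\varepsilon/(4C_0d)\big)^d\le|p|\le2/\sqrt\varepsilon$$
outside a set of measure $\varepsilon/2$. Hence there are $I=O(d\log(d/\varepsilon))$ disjoint sets $A_i$ and numbers $t_i>0$ with the following properties. On $A_i$, we have $t_i\le p\le\frac54t_i$ and (4.1) holds. The union $A$ of these sets has $\gamma(A)\ge\gamma(p>0)-3\varepsilon/4$.

**The filter.** Put $\delta=\varepsilon/8$ and $n=\lceil\log_2(I/\delta)\rceil$. Let $Z$ be the random variable of Lemma B.1, with $N=nd$ and with $R$ chosen below. Define
$$\Psi=\mathbb E_Z\cos(Z\sqrt L).$$
This operator multiplies $\Pi_j$ by $\mathbb E\cos(Z\sqrt j)$. It therefore preserves means, contracts $L^2$, and maps $L^2$ to polynomials of degree at most $R^2$.

By Minkowski's inequality, Lemma B.1 and the bound $j^j/j!\le e^j$,
$$\big(\mathbb E\,E_d(\lambda|Z|)^n\big)^{1/n}\le\sum_{j=1}^d\frac{\lambda^j}{j!}\Big(\frac{C_1nj\log(2nd)}{R}\Big)^j\le\sum_{j\ge1}8^{-j}=\frac17,\tag{4.2}$$
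where we choose $R=8eC_1\lambda n\log(2nd)=O((d/\varepsilon)\log^3(d/\varepsilon))$.

**Approximate eigenvectors.** Let $v_i=\Psi\mathbf 1_{A_i}$ and $q_i=(1-p/t_i)^n$. By (4.1), at distance at most $|Z|$ from $A_i$ we have
$$|q_i|\le\big(\tfrac14+\tfrac54E_d(\lambda|Z|)\big)^n.$$
By Fact 3.2, the function $\cos(Z\sqrt L)\mathbf 1_{A_i}$ is supported in this region. Its norm is at most $\gamma(A_i)^{1/2}$. Averaging over $Z$ and using (4.2),
$$\|q_iv_i\|_2\le\big(\tfrac14+\tfrac5{28}\big)^n\gamma(A_i)^{1/2}\le2^{-n}\gamma(A_i)^{1/2}.\tag{4.3}$$

**The minorant.** Let $v=\sum_iv_i=\Psi\mathbf 1_A$, and set
$$G=2v-v^2-\delta-\frac I\delta\sum_i(q_iv_i)^2.$$
Since $2v-v^2\le1$, we have $G\le1$ everywhere. Where $p\le0$, every $q_i$ is at least $1$, so
$$2v\le\delta+\frac{v^2}\delta\le\delta+\frac I\delta\sum_i(q_iv_i)^2.$$
Thus $G\le0$ there, and $G$ is a minorant of $\{p>0\}$.

Finally, $\mathbb Ev=\gamma(A)$ and $\mathbb Ev^2\le\gamma(A)$. Together with (4.3), this gives
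$$\mathbb EG\ge\gamma(A)-\delta-(I/\delta)4^{-n}\ge\gamma(A)-2\delta\ge\gamma(p>0)-\varepsilon.$$
The degree of $G$ is at most $2(R^2+nd)$. ∎

### 4.2 Minorants of Nearly Linear Degree

Let $W_s=(T_sp^2)^{1/2}$ be the local $L^2$ norm of $p$. We compare it with the local mean $T_sp$.

**Lemma 4.6.** *If $0<\theta\le1/2$ and $0\le s\le\theta^3/8$, then $\|W_s\|_\theta\le e^{\theta d}\|T_sp\|_\theta$.*

*Proof.* Let $P=T_sp$ and $a^2=e^{2s}-1\le\theta^3/2$. Parseval's identity for the function $g\mapsto p(e^{-s}z+\sqrt{1-e^{-2s}}\,g)$ gives
$$W_s(z)^2=\sum_j\frac{a^{2j}}{j!}|\nabla^jP(z)|^2=\mathbb E_\xi|P(z+a\xi)|^2.$$
By Fact 3.3, $W_s(z)^\theta\le\mathbb E_\xi|P(z+b\xi)|^\theta$, where $b=a\sqrt{2/\theta}\le\theta$.

For $z\sim\gamma$, the vector $z+b\xi$ has the law of $X\cosh u+iY\sinh u$. Here $X,Y\sim\gamma$ are independent and $\sinh u=b/\sqrt2$, so $u\le\theta$. Write
$$f(\varphi)=P(X\cos\varphi+Y\sin\varphi)=e^{-id\varphi}F(e^{i\varphi}),$$
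where $F$ is a polynomial. Then $|f(\varphi+iu)|=e^{du}|F(e^{-u}e^{i\varphi})|$. As $|F|^\theta$ is subharmonic,
$$\int_0^{2\pi}|f(\varphi+iu)|^\theta\,d\varphi\le e^{\theta du}\int_0^{2\pi}|f(\varphi)|^\theta\,d\varphi.$$
Take expectations. By rotation invariance of $(X,Y)$, neither integrand has a law that depends on $\varphi$. Hence $\mathbb E|P(z+b\xi)|^\theta\le e^{\theta du}\,\mathbb E|P|^\theta$. ∎

Now fix $\theta$ with $d^{-1/2}\le\theta\le1/2$, and put
$$\Lambda=d\log(C_0/\theta),\qquad\kappa=\theta\Lambda,\qquad s'=\theta^4/32.$$
Note that $\kappa\ge\theta d$ and $\kappa\ge1/\theta\ge2$.

**Lemma 4.7.** *After multiplying $p$ by a positive constant, we have $\|p\|_6\le e^{3\Lambda}$, and there are $s\ge s'$ and a set $A$ with $\gamma(A)\ge e^{-3\kappa}/8$ on which*
$$|T_sp|\ge1\qquad\text{and}\qquad\max(W_s,W_{s+2s'})\le e^{6\kappa}.$$

*Proof.* By Jensen's inequality, $\|W_s\|_\theta$ increases with $s$. It starts at $\|p\|_\theta$, and by Fact 3.1 it never exceeds $\|p\|_2\le e^\Lambda\|p\|_\theta$. So some $s=2is'$ with $1\le i\le\lceil1/\theta\rceil$ satisfies $\|W_{s+2s'}\|_\theta\le e^\kappa\|W_s\|_\theta$. This $s$ is at most $\theta^3/8$.

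Let $P=T_sp$, normalize $\|P\|_\theta=1$, and put $W=\max(W_s,W_{s+2s'})$. Lemma 4.6 and $\theta\kappa\ge1$ give
$$\mathbb EW^\theta\le e^{\theta\kappa}+e^{2\theta\kappa}\le e^{3\theta\kappa}.$$
Consider $\Omega=\{|P|\ge e^{-2\kappa},\ W\le e^{5\kappa}|P|\}$. Its complement contributes at most $2e^{-2\theta\kappa}<1/2$ to $\mathbb E|P|^\theta=1$. By Cauchy–Schwarz and Fact 3.1,
$$\gamma(\Omega)\ge\frac1{4\,\mathbb E|P|^{2\theta}}\ge\frac1{4\|P\|_6^{2\theta}}\ge\frac{e^{-2\kappa}}4.$$
By Markov's inequality, $\gamma(|P|>e^{\Lambda+\kappa})\le e^{-6\kappa}\le e^{-2\kappa}/8$.

The range $[e^{-2\kappa},e^{\Lambda+\kappa}]$ is covered by at most $4+1/\theta\le e^\kappa$ intervals $[t,e^\kappa t]$ with $t\ge e^{-2\kappa}$. For one of them, the set $A=\Omega\cap\{t\le|P|\le e^\kappa t\}$ has measure at least $e^{-3\kappa}/8$. On this set $W\le e^{6\kappa}t$. Moreover,
$$\|p\|_6\le e^\Lambda\|W_s\|_\theta\le e^{\Lambda+\kappa}\le e^{3\Lambda}t.$$
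Dividing $p$ by $t$ finishes the proof. ∎

The next step produces a square weight under which $p$ has a large mean.

**Lemma 4.8.** *Let $p$ and $A$ be as in Lemma 4.7, and let $K=2e^{12\kappa}$. There is $u=T_{s'}f$ with $|f|\le1$ such that $|\mathbb E\,pu^2|\ge\gamma(A)/4$ and $\|pu^2\|_2\le K$.*

*Proof.* Define
$$v=T_s\big(\mathbf 1_A\operatorname{sign}T_sp\big),\qquad v'=T_{s'}\mathbf 1[W_{s'}\le K].$$
Then $v^2\le|v|\le T_s\mathbf 1_A\le 1$ and $0\le v'\le1$. Self-adjointness gives
$$\mathbb E\,pv\ge\gamma(A),\qquad\|pv\|_2^2\le\mathbb E[p^2T_s\mathbf 1_A]\le e^{12\kappa}\gamma(A),\qquad\|pv'\|_2\le K.$$
Furthermore, $1-v'\le T_{s'}(W_{s'}^2)/K^2=T_{2s'}p^2/K^2$. Therefore
$$\mathbb E[(1-v')\,T_s\mathbf 1_A]\le\frac{\mathbb E[\mathbf 1_AW_{s+2s'}^2]}{K^2}\le\frac{e^{12\kappa}\gamma(A)}{K^2}.$$
By Cauchy–Schwarz with weight $T_s\mathbf 1_A$, we get $|\mathbb E\,pv(1-v')|\le e^{12\kappa}\gamma(A)/K=\gamma(A)/2$. Hence $\mathbb E\,pvv'\ge\gamma(A)/2$.

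Put $u_\pm=(v\pm v')/2$. Since $vv'=u_+^2-u_-^2$, one of these two functions, say $u$, satisfies $|\mathbb E\,pu^2|\ge\gamma(A)/4$. It has the required form because $s\ge s'$. Finally, $\|pu^2\|_2\le\|pu\|_2\le K$. ∎

*Proof of Proposition 4.3.* Continue with $\theta$ and $u$ as above. Lemma B.2 gives a polynomial $U$ of degree $O(\theta^{-8}\Lambda)$ with $\|u-U\|_6\le e^{-3\Lambda}\gamma(A)/24$. By Hölder's inequality,
$$\|p(u^2-U^2)\|_2\le\|p\|_6\,\|u-U\|_6\,\|u+U\|_6\le\gamma(A)/8.$$
So for one sign $\sigma$, the polynomial $h=\sigma pU^2$ has $\mathbb Eh\ge\gamma(A)/8$ and $\|h\|_2\le2K$. Set
$$G=1-(1-\alpha h)^2,\qquad\alpha=\mathbb Eh/\|h\|_2^2.$$
Then $G\le1$ everywhere, and $G\le0$ wherever $\sigma p\le0$. Moreover,
$$\mathbb EG=\frac{(\mathbb Eh)^2}{\|h\|_2^2}\ge e^{-O(\theta d\log(1/\theta))},\qquad\deg G=O\big(d\,\theta^{-8}\log(1/\theta)\big).$$

Given $\zeta$, let $r=2+d/\log(1/\zeta)$ and $\theta=c/(r\log r)$, with $c$ a small absolute constant. If $\theta\ge d^{-1/2}$, the bounds above give $\mathbb EG\ge e^{-d/r}\ge\zeta$ and degree $O(dr^9)$.

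Otherwise $d=O(r^2\log^2r)$. Choose $\sigma$ with $\gamma(\sigma p>0)\ge1/2$ and apply Proposition 4.2 with $\varepsilon=1/4$. The minorant has mean at least $1/4\ge\zeta$, and its degree is again $O(dr^9)$. ∎

## 5 Hardness Result

We now prove the second part of Theorem 1.2.

**Theorem 5.1.** *Let $\eta,\zeta\in(0,1/2]$, and suppose that $\ell$ exceeds a sufficiently large constant. There are $\tau=M^{-\Theta(\ell/\log^2\ell)}$ and a Gaussian lift with parameters $(M,\zeta)$ whose members are $\eta$-Massart with flipping probabilities in $\{0,\eta\}$. No algorithm making at most $1/\tau$ queries of accuracy $\tau$ distinguishes this lift, or learns all its members to error below $\eta-\tau$, with probability $2/3$.*

*Proof.* For a small constant $c>0$, set
$$\mu=\frac{c\,\ell}{\log\ell},\quad k=\mu^2\log\frac1\zeta,\quad\delta=k^{-1/2},\quad\epsilon=\frac{\delta e^{-k}}8,\quad r=1+\Big\lceil\sqrt{2k\log(2/\zeta)}\Big\rceil.$$
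As $\ell$ is large, so are $\mu$ and $k$, and $2r+1\le2k$.

**The distributions.** Let $J=\bigcup_{n\in\mathbb Z}[n\delta-\epsilon,n\delta+\epsilon]$. Let $J_1$ consist of the intervals with $|n|\le r$, and let $J_2=J_1-4\epsilon$. Define
$$a_{+1}=\frac\delta{2\epsilon}\mathbf 1_J,\qquad a_{-1}=\frac\delta{2\epsilon}\mathbf 1_{(J\setminus J_1)\cup J_2}.$$
For a unit vector $v\in\mathbb R^m$, let $D_v$ have density $a_y(\langle v,x\rangle)/c_0$ with respect to $D_0$. Here $c_0$ is the normalizing constant.

Let $S$ be the one-dimensional operator $T_s$ with $e^{-s}=1/\sqrt2$. The function $a_{+1}$ is $\delta$-periodic, nonnegative and of mean one over a period. Its Fourier series gives
$$|Sa_{+1}-1|\le2\sum_{n\ge1}e^{-\pi^2n^2k}\le e^{-k}.$$
The function $a_{-1}$ is obtained by moving Lebesgue mass $(2r+1)\delta$ a distance $4\epsilon$. The kernel of $S$ is $1$-Lipschitz, so $|Sa_{-1}-Sa_{+1}|\le4\epsilon(2r+1)\delta\le e^{-k}$. It follows that $|c_0-1|\le2e^{-k}$, and that $\phi_y=a_y/c_0-1$ satisfies
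$$\|S\phi_y\|_\infty\le8e^{-k},\qquad\|\phi_y\|_\infty\le8e^k.\tag{5.1}$$

**The Massart condition.** The polynomial $\prod_{|n|\le r}\big((t-n\delta+4\epsilon)^2-4\epsilon^2\big)$ has degree $d=4r+2$. It is negative on $J_2$ and positive on $J$. Take its sign at $t=\langle v,x\rangle$ as the target.

The flipping probability is then $0$ on $J_1\cup J_2$ and $\eta$ on $J\setminus J_1$. Since the Gaussian density decreases away from the origin,
$$\mathrm{OPT}\le\frac{2\eta}{c_0}\,\mathbb P[N(0,1)\ge(r-1)\delta]\le2\eta\,e^{-(r-1)^2/(2k)}\le\zeta\eta.$$

**The dimension.** For a suitable $m=O(k)$, random sampling gives a set $V$ of at least $e^{4k}$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value. We have $d=\Theta(\mu\log(1/\zeta))$ and $m/d=O(\mu)$. Hence, for small enough $c$,
$$\log\binom{m+d}d=O\big(\mu\log\mu\cdot\log(1/\zeta)\big)\le\log M.$$

**Indistinguishability.** Let $\Phi_v(x,y)=\phi_y(\langle v,x\rangle)\in L^2(D_0)$. For distinct $v,v'\in V$, expanding in Hermite polynomials and using (5.1) gives
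$$|\langle\Phi_v,\Phi_{v'}\rangle|\le\max_y\sum_j2^{-j}\|\Pi_j\phi_y\|_2^2=\max_y\|S\phi_y\|_2^2\le64e^{-2k}.$$
The diagonal entries are at most $64e^{2k}$. The Gram matrix of the $\Phi_v$ therefore has norm at most $128|V|e^{-2k}$. So every query $q$ satisfies
$$\frac1{|V|}\sum_{v\in V}\big(\mathbb E_{D_v}q-\mathbb E_{D_0}q\big)^2\le128e^{-2k}.$$

Put $\tau=e^{-k/2}=M^{-\Theta(\ell/\log^2\ell)}$. For each query, at most a $128\tau^2$ fraction of the $v\in V$ deviate from $D_0$ by more than $\tau$.

Fix the algorithm's randomness and answer all queries according to $D_0$. For a learner, count the error indicator of its output as one more query. All these answers are valid for all but a $256\tau$ fraction of $V$. For those $v$, the algorithm behaves as it does on $D_0$, and its hypothesis has error at least $\eta-\tau$. Averaging over the randomness proves the theorem. ∎

## A Gradient Bounds

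The one-dimensional step below is the classical weak-type argument of Kolmogorov.

**Lemma A.1.** *If $P:\mathbb R^m\to\mathbb R^n$ is a nonzero polynomial map of degree at most $d$, then $\gamma(|\nabla P|>\lambda|P|)=O(d/\lambda)$ for all $\lambda>0$.*

*Proof.* Let $f$ be a nonzero real trigonometric polynomial of degree at most $d$. Reflecting zeros in the unit circle, we can write $|f(\varphi)|=c\prod_j|e^{i\varphi}-z_j|$, with at most $2d$ points $|z_j|\ge1$. The function
$$F(z)=\sum_j\frac{z_j+z}{z_j-z}$$
has nonnegative real part in the disc, and $0\le F(0)\le2d$. On the circle, $f'/f=\frac12\operatorname{Im}F$.

The real part of the bounded holomorphic function $F/(F+2\lambda)$ is nonnegative. It is at least $1/2$ where $|F|\ge2\lambda$, and its mean on the circle is at most $d/\lambda$. So $|f'|>\lambda|f|$ on at most a $2d/\lambda$ fraction of the circle.

Let $X,Y\sim\gamma$ and $g\sim N(0,I_n)$ be independent. Apply the last bound to $f(\varphi)=\langle g,P(X\cos\varphi+Y\sin\varphi)\rangle$, which is almost surely nonzero. Rotation invariance gives
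$$\mathbb P\big[|g^\top\nabla P(X)Y|>\lambda|\langle g,P(X)\rangle|\big]\le2d/\lambda.\tag{A.1}$$

Now fix $X$ with $|\nabla P(X)|>6\lambda|P(X)|$. The variable $g^\top\nabla P(X)Y$ has second moment $|\nabla P(X)|^2$ and fourth moment at most $9|\nabla P(X)|^4$. By the Paley–Zygmund inequality, its absolute value is at least $|\nabla P(X)|/2$ with probability at least $1/16$. Also, $|\langle g,P(X)\rangle|\le3|P(X)|$ except with probability less than $1/32$. So the event in (A.1) has conditional probability at least $1/32$. Hence $\gamma(|\nabla P|>6\lambda|P|)\le64d/\lambda$. ∎

## B Low-Degree Filters

**Lemma B.1.** *For every integer $N\ge1$ and $R>0$, there is a real random variable $Z$ such that $\mathbb E\cos(Zu)=0$ for $u>R$ and*
$$(\mathbb E|Z|^j)^{1/j}\le C_1j\log(2N)/R\qquad\text{for all integers }1\le j\le N,$$
*where $C_1$ is an absolute constant.*

*Proof.* Let $Z_0$ have density proportional to
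$$\psi(t)=\prod_{i=1}^{N+2}\Big(\frac{\sin(t/i)}{t/i}\Big)^2.$$
Its characteristic function is supported in $[-2H,2H]$, where $H=\sum_{i\le N+2}1/i=O(\log(2N))$. On $[-1,1]$ we have $\psi\ge1-\pi^2/18$, so $\int\psi=\Omega(1)$.

For $j\le N$, we have $\psi(t)\le\min\{1,(j+2)!/|t|^{j+2}\}$. Hence $\mathbb E|Z_0|^j=O((j+2)!)$. Take $Z=2HZ_0/R$. ∎

**Lemma B.2.** *Let $|f|\le1$ and $s,\delta\in(0,1/2]$. There is a real polynomial $U$ of degree $O(s^{-2}\log(1/(s\delta)))$ with $\|T_sf-U\|_6\le\delta$.*

*Proof.* For complex $|t|<1$, define $\omega(t)$ by
$$\frac{1+\omega}{1-\omega}=\Big(\frac{1+t}{1-t}\Big)^{1/2}.$$
Then $\omega(0)=0$, and $\omega(t_0)=e^{-s}$ for $t_0=1/\cosh s\le1-s^2/4$. Moreover,
$$\frac{1-|\omega|^2}{|1-\omega^2|}=\cos\arg\frac{1+\omega}{1-\omega}\ge\frac1{\sqrt2}>\frac23.$$
By Fact 3.4, the holomorphic function $t\mapsto\sum_j\omega(t)^j\Pi_jf$ has $L^6$ norm at most $1$ on the unit disc.

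Write its Taylor series as $\sum_nc_nt^n$. Cauchy's formula gives $\|c_n\|_6\le1$. Since $\omega(0)=0$ and $\omega$ has real Taylor coefficients, $c_n$ is a real polynomial of degree at most $n$. Therefore $U=\sum_{n<n_0}c_nt_0^n$ satisfies $\|T_sf-U\|_6\le t_0^{n_0}/(1-t_0)$. This is at most $\delta$ for some $n_0=O(s^{-2}\log(1/(s\delta)))$. ∎
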